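# Identifying Mixtures of 3D Shapes From Unposed Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models of three-dimensional shape are often trained on two-dimensional projections, with each object seen once from an unknown direction. This can succeed only if the distribution of the projections determines the distribution of the shapes. That property is understood for a single shape under uniform poses and for generic shapes. We settle it for finite mixtures with no genericity assumption. Under uniform poses, distinct finite mixtures always have distinct projection laws, up to rotation and reflection of their components. When the pose densities are unknown and may depend on the shape, a mixture is identifiable among all distributions if and only if its components avoid an explicit exceptional family. Every exceptional shape has a mirror plane, so all mixtures of chiral objects are identifiable. For continuous models, we show that one latent parameter can already destroy identifiability, and we give a rank test at a single point which guarantees it in any latent dimension.

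## 1 Introduction

In several learning problems, a three-dimensional shape $x$ is available only through an image

$$I=A_Rx+\epsilon, \tag{1}$$

where $A_R$ is the projection associated with an unknown pose $R\in SO(3)$ and $\epsilon$ is noise. Examples are cryo-electron microscopy (cryo-EM) of molecules with several conformations [1] and the lifting of 2D keypoints to 3D [2]. Each image comes from a fresh shape, so views of the same object cannot be paired.

A common strategy is to fit a distribution of shapes whose simulated images match the data [3, 4, 5]. A perfect fit is informative only if no other distribution produces the same images. Three features of real data make this hard to establish. The data mix an unknown number of shapes. The shapes are often symmetric, and hence not generic. Finally, each shape may have its own unknown preferred orientations. We ask two questions.

**Q1. Discrete Models.** Which mixtures of shapes are determined by their unposed projections?

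**Q2. Continuous Models.** Does the answer extend to shapes that depend on a few latent parameters?

Our contributions are the following.

- We prove that under uniform poses, the projections distinguish all finite mixtures (Theorem 4.3).
- For unknown, shape-dependent pose densities, we characterize the identifiable discrete models (Theorem 4.1). The only obstruction is a non-radial shape whose Fourier transform is a power series in $|\xi|^2$ and one monomial in at most two linear forms.
- We construct two one-parameter models with the same images (Proposition 3.1). We then give a rank test that excludes such ambiguities (Theorem 5.1). It applies to molecules with any number of torsion angles, and to every one-parameter deformation of a non-degenerate shape.

### 1.1 Related Work

**Tomography With Unknown Views.** Common lines and moments recover the poses of a single object under non-degeneracy conditions [6, 7, 8]. Panaretos [9] established identifiability of a single density under uniform poses. Elbau et al. [10] recover the rotation of a rigid object from derivatives of its projections, and our rank test is also an infinitesimal argument of this kind. To our knowledge, the shapes that can share a positive-measure set of views with another shape had not been classified.

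**Method of Moments.** Bandeira et al. [11] study generic recovery of volumes and mixtures from low-order moments. Balanov et al. [12] prove recovery from moments in a spherical-shell model. They list non-uniform poses, mixtures and symmetric molecules among the remaining extensions. We treat these three together and for all shapes, but we use the whole image distribution rather than a few moments.

**Generative Models From 2D Data.** The recovery guarantee of AmbientGAN [3] requires that the measurements determine the signal distribution. Szabó et al. [13] take this as an assumption for 3D shapes. CryoGAN [4] addresses a single structure, and Multi-CryoGAN [5] states a guarantee for continuous conformations. Proposition 3.1 shows that any such guarantee needs more than smoothness, positivity, compact support and low dimension.

## 2 Projection Preliminaries

A *shape* is a function $x:\mathbb R^3\to\mathbb R^n$ that extends to an entire function on $\mathbb C^3$. Its *view* at pose $R$ is

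$$A_Rx=(x\circ R)|_H,\qquad H=\{\xi\in\mathbb R^3:\xi_3=0\}.$$

In tomography, $x$ consists of the real and imaginary parts of the Fourier transform of a density with compact support or Gaussian decay. By the Fourier slice theorem, $A_Rx$ is then equivalent to the projection image. Keypoints $v_1,\dots,v_n$ seen by an orthographic camera correspond to $x(\xi)=(v_j\cdot\xi)_j$.

A *form* is a homogeneous polynomial, real unless stated otherwise. The *terms* of $x$ are the forms in the Taylor expansions of its coordinates. We identify shapes and views with their Taylor coefficients, so they make up Borel subsets of $\mathbb R^{\mathbb N}$. All planes pass through the origin. We write

$$\rho(\xi)=\xi_1^2+\xi_2^2+\xi_3^2,\qquad J=\operatorname{diag}(1,1,-1).$$

Two shapes are *congruent*, written $y\cong x$, if $y=x\circ Q$ for some $Q\in O(3)$. Let $\nu_x$ be the law of $A_Rx$ for uniform $R$. Since $J$ fixes $H$ pointwise, congruent shapes have the same $\nu_x$. Thus only the congruence class $[x]$ can be learned.

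A *model* is the law of a random pair $(x,R)$ such that, given $x$, the pose has a density on $SO(3)$. This density may depend on $x$ and may vanish on most poses. A model is *identifiable* if every model with the same law of $A_Rx$ has the same law of $[x]$. The competing model is unrestricted, and may be infinite-dimensional. We take $\epsilon=0$ until the end of Section 4.

## 3 Is Low Dimension Enough?

One might expect a model with few parameters to be determined by images of unlimited resolution. This fails even for one parameter and uniform poses.

Let $\beta(\rho(\xi))$ be the Fourier transform of a smooth, radial, compactly supported probability density. For $\Sigma\succeq0$, the shape $x_\Sigma(\xi)=\beta(\xi^\top(\mathrm{Id}+\Sigma)\xi)$ is an ellipsoidal stretch of that density.

**Proposition 3.1.** *Consider two models with uniform poses, independent of $z\in(0,1)$, and shapes $x_\Sigma$, where*

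$$\Sigma=\operatorname{diag}\Big(z,z,\frac{2z}{1+z}\Big)\ \text{ and $z$ has density }\ C\,\frac{\sqrt{z(1-z)}}{1+z},$$

$$\Sigma=\operatorname{diag}\Big(z,z,\frac{z}{2-z}\Big)\ \text{ and $z$ has density }\ C\,\frac{\sqrt{z(1-z)}}{2-z}.$$

*Their views have the same law, but no shape of the first is congruent to a shape of the second.*

*Proof.* The substitution $z\mapsto1-z$ shows that the normalizing constants agree. The quadratic term of $x_\Sigma$ determines the spectrum of $\Sigma$. The repeated eigenvalue is the smallest in the first model and the largest in the second, which proves non-congruence.

A view depends only on the upper $2\times2$ block of $R^\top\Sigma R$. The law of this block is invariant under planar rotations, so it is determined by the law of its eigenvalues $s<t$. For $\Sigma=\operatorname{diag}(z,z,z')$, the eigenvalues are $z$ and $w=z'+(z-z')u^2$, with $u$ uniform on $[0,1]$. Between $z$ and $z'$, the density of $w$ is $\frac12(|z'-z|\,|z'-w|)^{-1/2}$.

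Put $\Delta=2s-t-st$. In the first model,

$$z=s,\qquad z'-s=\frac{s(1-s)}{1+s},\qquad z'-t=\frac{\Delta}{1+s}.$$

In the second,

$$z=t,\qquad t-z'=\frac{t(1-t)}{2-t},\qquad s-z'=\frac{\Delta}{2-t}.$$

In both cases $(s,t)$ has density $C/(2\sqrt\Delta)$ on $\{0<s<t<1,\ \Delta>0\}$. ∎

The confusion between prolate and oblate populations is classical in stereology [14]. Here it holds for entire images and for two one-dimensional populations.

## 4 Uniqueness of Discrete Models

A model is *discrete* if $x$ takes finitely or countably many values, each with positive probability. These values are its *components*. It is tempting to argue that different components almost never share a view. A small example shows why this is false.

**Mixtures of two ellipsoids.** Let $\Sigma$ have eigenvalues $\sigma_1<\sigma_2<\sigma_3$. By interlacing and its converse, the eigenvalue pairs $(s,t)$ of the views of $x_\Sigma$ fill the rectangle $[\sigma_1,\sigma_2]\times[\sigma_2,\sigma_3]$. The spectra $(1,2,4)$ and $(2,3,4)$ together cover the same region as $(1,2,3)$ and $(1,3,4)$. Two mixtures with no common component can therefore produce exactly the same set of images.

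The next definition captures every source of such overlaps. By a *monomial* we mean either a nonzero linear form $\omega=\ell$, or a product

$$\omega=\ell_1^a\ell_2^b$$

of linearly independent linear forms with coprime exponents $a,b\ge1$. A shape is **exceptional** if it is not radial and there is a monomial $\omega$ such that all its terms lie in $\mathbb R[\omega,\rho]$.

The case $\omega=\ell$ gives the axially symmetric shapes. The case $\omega=\ell_1\ell_2$ includes the triaxial ellipsoids, because subtracting $\sigma_2\rho$ from $\xi^\top\Sigma\xi$ leaves a product of two linear forms. Each further pair of exponents gives another family.

**Theorem 4.1.** *A discrete model is identifiable if and only if none of its components is exceptional. When it is identifiable, $[x]$ is almost surely a function of the single view $A_Rx$.*

The reflection in a plane containing the gradients of the linear factors of $\omega$ preserves both $\omega$ and $\rho$. This gives a simple sufficient condition.

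**Corollary 4.2.** *Every discrete model whose components have no mirror plane is identifiable.*

The corollary covers all chiral molecules, including those with cyclic, dihedral or icosahedral rotational symmetry. Since competitors are unrestricted, such a mixture also cannot be mistaken for a continuous motion.

Under uniform poses, the frequencies of the views resolve the remaining ambiguities between finite mixtures.

**Theorem 4.3.** *If $x_1,\dots,x_K$ are pairwise non-congruent shapes, then $\nu_{x_1},\dots,\nu_{x_K}$ are linearly independent. Consequently, two finite mixtures with uniform poses have the same view law only if they have the same congruence classes with the same weights.*

Both theorems are proved in Appendix A. By Proposition 3.1, the conclusion of Theorem 4.3 does not extend to one-dimensional mixtures.

**Unknown shifts.** Suppose the densities have nonzero mass and each image is translated by an unknown amount. Moving the centroid of the image to the origin produces a view of the centred density. Our positive results therefore apply to the centred shapes.

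**Noisy images.** Independent additive noise with a known, nowhere vanishing characteristic function can be removed at the level of distributions by dividing characteristic functions [15]. Applying this to every finite set of image coordinates extends our results to such noise, including Gaussian noise of any variance.

## 5 Uniqueness of Continuous Models

We now consider models of the following type.

**A1.** The shape is $x=\phi(z)$, where $z$ lies in a connected open set $Z\subset\mathbb R^k$. Each Taylor coefficient of $\phi(z)$ is real-analytic in $z$, and $(z,R)$ has a density. For $k=0$, the set $Z$ is a point.

Write $v=\phi(z)\circ R$. The derivatives of the view with respect to pose and latent code are the following power series on $H$:

$$u_1=\xi_1\partial_3v,\quad u_2=\xi_2\partial_3v,\quad u_3=\xi_1\partial_2v-\xi_2\partial_1v,\quad u_{3+j}=\partial_{z_j}\phi(z)\circ R.$$

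The $2k+6$ series $\xi_1u_i,\ \xi_2u_i$ always satisfy

$$\xi_2u_1-\xi_1u_2=0. \tag{2}$$

We call $(z,R)$ **regular** if every linear relation among them is a multiple of (2), that is, if they have rank $2k+5$.

**Theorem 5.1.** *Under A1, if one pair $(z,R)$ is regular, then the model is identifiable and $[x]$ is almost surely a function of the view.*

The test applies to structured models whose dimension grows with the size of the object.

**Corollary 5.2.** *Let $\phi(z)=e^{-\rho}\sum_jw_je^{\mathrm i\,v_j(z)\cdot\xi}$, with $w_j>0$ and with distinct points $v_j(z)$ that are analytic in $z$ and satisfy $\sum_jw_jv_j=0$. Assume A1 and the following.*

1. *The points are covered by non-degenerate triangles whose side lengths do not depend on $z$, and these triangles are connected through shared edges.*
2. *At some $z$, no nonzero latent direction moves the points by an infinitesimal rotation.*

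*Then the model is identifiable.*

This includes molecules with fixed bond lengths and non-straight bond angles, parametrized by their torsion angles.

For one latent parameter, no condition on the deformation is needed. A condition on a single shape suffices.

**A2.** For some $z\in Z$, there is no plane on which all the determinants $\det(\xi,\nabla p,\nabla q)$ vanish, where $p,q$ range over the terms of $\phi(z)$.

Almost every choice of a quadratic and a cubic term satisfies A2. Indeed, having a complex linear factor is an algebraic condition on the determinant. It fails for $q=\xi_1\xi_2\xi_3$ and a diagonal $p$ with distinct eigenvalues, where the determinant is an irreducible quartic.

**Theorem 5.3.** *(a) Every model satisfying A1 and A2 with $k=1$ is identifiable.*

*(b) Let $x$ be any shape, $\delta>0$, and $\mathbf e\in\mathbb R^n$ a unit vector. The two-parameter model with shapes $x+\delta e^{-\rho}(z\cdot\xi)\mathbf e$, where $z\in S^2$ and $R$ are independent and uniform, is not identifiable.*

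Thus part (a) fails for $k=2$, even in an arbitrarily small neighbourhood of a given shape.

## 6 Limitations

Our results concern exact distributions and give no sample or computational bounds. They do not cover occlusion or perspective. Theorem 4.3 compares finite mixtures with each other. We do not know whether, under uniform poses, a finite mixture with exceptional components can be imitated by an infinite one. The competitors in Theorems 4.1 and 5.3(b) use shape-dependent poses and need not come from nonnegative densities. For continuous models, we prove that the rank test is sufficient, not that it is necessary.

## 7 Conclusions

Unposed projections distinguish all finite mixtures under uniform poses. Under unknown pose densities, the only ambiguous discrete models are those containing a shape from one explicit mirror-symmetric family. Continuous models need an additional hypothesis, and a rank computation at one latent code and one pose provides it.

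## A Proofs

### A.1 The rank test

Call a set $\mathcal S$ of pairs $(x,R)$ *separated* if for every shape $y$ there is a null set $\mathcal N_y\subset SO(3)$ such that

$$S\notin\mathcal N_y,\quad (x,R)\in\mathcal S,\quad A_Sy=A_Rx\quad\Longrightarrow\quad y\cong x.$$

A countable union of separated sets is separated.

**Lemma A.1.** *A model concentrated on a separated set is identifiable, and $[x]$ is almost surely a function of the view.*

*Proof.* Let $(y,S)$ be a model with the same view law. Couple it with $(x,R)$ by drawing a common view and then drawing the two pairs conditionally independently. Given $y$, the pose $S$ has a density, so it avoids $\mathcal N_y$ almost surely. Hence $y\cong x$ almost surely.

Taking the competitor to be the model itself shows that two conditionally independent copies of $[x]$ given the view agree. Their conditional law is therefore a point mass. ∎

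**Lemma A.2.** *Let $M$ be an analytic manifold, and let $\Psi:M\to\mathbb R^{\mathbb N}$ have analytic coordinates and an everywhere injective differential. For each shape $y$, the following holds for almost every $S_0$. Whenever $A_{S_0}y=\Psi(m_0)$, there is an analytic map $h$ near $S_0$ with $h(S_0)=m_0$ and $A_Sy=\Psi(h(S))$.*

*Proof.* Cover $M$ by countably many open sets $M_i$ on which some selection $\Lambda_i$ of $\dim M$ coordinates makes $\Lambda_i\Psi$ a chart. Define

$$h_i(S)=(\Lambda_i\Psi|_{M_i})^{-1}(\Lambda_iA_Sy)$$

on the open set where this makes sense. Any coincidence $A_Sy=\Psi(m)$ with $m\in M_i$ has $m=h_i(S)$. On each connected component of the domain of $h_i$, the analytic identity $A_Sy=\Psi(h_i(S))$ holds either everywhere or only on a null set. Discard these countably many null sets. ∎

**Lemma A.3.** *For $\phi$ as in A1, the set $\{(\phi(z),R):(z,R)\text{ is regular}\}$ is separated. If one pair is regular, then almost every pair is.*

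*Proof.* Regularity is the non-vanishing of some minor of Taylor coefficients, and each minor is analytic on the connected manifold $Z\times SO(3)$. So the regular set $M$ is open, and it has full measure if it is nonempty.

Define

$$L_1\xi=(-\xi_3,0,\xi_1),\quad L_2\xi=(0,-\xi_3,\xi_2),\quad L_3\xi=(-\xi_2,\xi_1,0).$$

Regard these as left-invariant fields on $SO(3)$, with dual forms $\theta_i$. Then $[L_1,L_2]=L_3$ and $d\theta_3=-\theta_1\wedge\theta_2$.

The map $\Psi(z,R)=A_R\phi(z)$ satisfies $d\Psi(L_i)=u_i$ and $d\Psi(\partial_{z_j})=u_{3+j}$. Its differential is injective on $M$, because a relation among the $u_i$, multiplied by $\xi_1$, is not a multiple of (2).

By Lemma A.2, it suffices to show that $y\cong\phi(z(S))$ whenever $A_Sy=\Psi(h(S))$ on a connected open set, where $h(S)=(z(S),R(S))\in M$ is analytic.

Differentiating along $L_3$ rotates the view within $H$, so $dh(L_3)=L_3$. Differentiating along $L_1$ and $L_2$ gives

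$$d\Psi(dh(L_i))=\xi_i\,\partial_3(y\circ S)|_H,\qquad i=1,2.$$

Therefore $\xi_2\,d\Psi(dh(L_1))-\xi_1\,d\Psi(dh(L_2))=0$. By regularity this relation is a multiple of (2), so

$$dh(L_1)=\lambda L_1,\qquad dh(L_2)=\lambda L_2$$

for a continuous function $\lambda(S)$.

It follows that $z(S)$ is constant, and that $S\mapsto R(S)$ pulls $(\theta_1,\theta_2,\theta_3)$ back to $(\lambda\theta_1,\lambda\theta_2,\theta_3)$. Pulling back $d\theta_3=-\theta_1\wedge\theta_2$ gives $\lambda^2=1$.

If $\lambda=1$, then $R(S)S^{-1}$ has zero differential. If $\lambda=-1$, the same is true of $R(S)JS^{-1}$, because conjugation by $J$ negates $L_1,L_2$ and fixes $L_3$. In both cases there is a constant $Q\in O(3)$ with $R(S)\xi=QS\xi$ for all $\xi\in H$. Thus $y(S\xi)=\phi(z)(QS\xi)$. The points $S\xi$ cover an open set, so $y=\phi(z)\circ Q$. ∎

**Proof of Theorem 5.1.** Combine Lemmas A.1 and A.3. ∎

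### A.2 The exceptional shapes

Dot and cross products are extended bilinearly to $\mathbb C^3$. We use four standard facts.

**(F1)** Ternary forms with no common factor have finitely many common projective zeros. Their restrictions to almost every plane therefore have no common factor. Likewise, a squarefree form remains squarefree on almost every plane.

**(F2)** Suppose $U,V$ are homogeneous vectors of binary forms, the entries of $U$ have no common factor, and $V\times U=0$. Then $V=fU$ for a binary form $f$.

**(F3)** The irreducible cone $\mathcal C=\{\xi\in\mathbb C^3:\rho=0\}$ is parametrized by $(s^2-t^2,\ \mathrm i(s^2+t^2),\ 2st)$. This identifies complex ternary forms of degree $d$, modulo $\rho$, with binary forms of degree $2d$. A nonzero real linear form has two simple projective zeros on $\mathcal C$, and two independent ones have none in common.

**(F4)** (Maxwell–Sylvester [16].) A real form of degree $d\ge1$ that is not divisible by $\rho$ equals a product of $d$ nonzero real linear forms modulo $\rho$.

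**Lemma A.4.** *A shape that is neither radial nor exceptional has a regular pose (with $k=0$).*

*Proof.* Suppose $x$ is not radial and has no regular pose. We show that it is exceptional.

*Step 1: a field of degree at most two annihilates every term.* For $k=0$, a relation among the $\xi_ju_i$ reads $\beta u_3+\gamma\,\partial_3v=0$, with $\beta$ linear and $\gamma$ quadratic. It is a multiple of (2) exactly when $\beta=\gamma=0$. Its left side is $V\cdot\nabla v$ for $V=(-\xi_2\beta,\xi_1\beta,\gamma)$. Separating degrees, we find that every plane $\Pi$ carries a nonzero quadratic field $V:\Pi\to\mathbb R^3$ with

$$V\cdot\xi=0,\qquad V\cdot\nabla p=0\quad\text{for every term }p\text{ of }x. \tag{3}$$

Fix a non-radial term $p_0$ and write $\xi\times\nabla p_0=wU$, where the entries of $U$ have no common factor. Then $U\cdot\xi=0$. By (3), $V\times(\xi\times\nabla p_0)=0$. By (F1) and (F2), $V=fU$ on almost every plane, with $f\ne0$.

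Hence $U$ has degree $e\le2$. Also, for every term $p$, the polynomial $U\cdot\nabla p$ vanishes on almost every plane, and so everywhere.

Let $\mathcal I$ be the set of forms $p$ with $U\cdot\nabla p=0$. It contains $\rho$, and $\rho p\in\mathcal I$ implies $p\in\mathcal I$.

*Step 2: $\mathcal I$ contains a monomial.* Divide $p_0$ by the largest possible power of $\rho$. By (F4), the quotient is a nonzero multiple of $\prod_{i=1}^m\ell_i^{a_i}$ modulo $\rho$, where $m\ge1$ and the $\ell_i$ are pairwise independent. Put

$$B=\sum_ia_i\Big(\prod_{j\ne i}\ell_j\Big)\nabla\ell_i,\qquad U_0=\xi\times B. \tag{4}$$

The field $U_0$ has degree $m$. We claim it has no zero on $\mathcal C\setminus\{0\}$. At such a zero, $B\in\mathbb C\xi$, so $B\cdot B=0$ and

$$0=B\cdot\xi=\Big(\sum_ia_i\Big)\prod_i\ell_i(\xi).$$

By (F3), exactly one $\ell_i$ vanishes there. Then $B$ is a nonzero multiple of the real vector $\nabla\ell_i$, which contradicts $B\cdot B=0$.

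The field $U$ annihilates $\rho$ and the quotient of $p_0$, so $U\cdot B=0$ on $\mathcal C$. Together with $U\cdot\xi=0$, this gives $U\times U_0=0$ on $\mathcal C$. By (F2) and (F3),

$$U-fU_0=\rho\,\mathbf c,$$

where $f$ is a complex form of degree $e-m$, taken to be zero if $m>e$. Since $e\le2$, the vector $\mathbf c$ is constant. Taking the dot product with $\xi$ gives $\mathbf c=0$.

Thus $U=fU_0$ with $f\ne0$, and so $m\le e\le2$. Divide the exponents $a_i$ by their greatest common divisor to obtain a monomial $\omega$. Its gradient is parallel to $B$, so $\omega\in\mathcal I$.

*Step 3: $\mathcal I\subset\mathbb R[\omega,\rho]$.* Let $D=\deg\omega$. We use induction on the degree $d$ of $q\in\mathcal I$, and may assume that $d\ge1$ and $\rho\nmid q$.

The function $q^D/\omega^d$ is annihilated by $U$ and by the Euler field $\xi$. Both fields are tangent to the surface $\mathcal C$. They are generically independent there, because $U$ is not divisible by $\rho$, $U\cdot\nabla\omega=0$, and $\xi\cdot\nabla\omega=D\omega$. So $q^D/\omega^d$ is constant on $\mathcal C$.

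If $\omega=\ell_1^a\ell_2^b$, comparing orders at a zero of $\ell_1$ gives $D\mid da$. Since $\gcd(a,D)=1$, we get $D\mid d$. This is also true when $D=1$.

Therefore $q=c\,\omega^{d/D}$ on $\mathcal C$, and $c$ is real because $\mathcal C$ is invariant under conjugation. The form $(q-c\,\omega^{d/D})/\rho$ lies in $\mathcal I$ and has lower degree, which completes the induction. ∎

For an exceptional shape we write $x=G(\omega,\rho)$. Here $G$ is a family of weighted homogeneous polynomials in two variables, one for each term. At least one of them, denoted $G_0$, depends on its first variable.

**Proof of Theorem 4.1.** *Sufficiency.* Suppose $x$ is radial. The identity $A_Sy=A_Rx$ is then equivalent to $A_S(y-x)=0$, which holds only on a null set unless $y=x$. So $\{x\}\times SO(3)$ is separated. For every other non-exceptional component, Lemmas A.3 and A.4 give a separated set containing almost all of its poses. Take the union and apply Lemma A.1.

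*Necessity.* Let $x=G(\omega,\rho)$ be an exceptional component, and let $D=\deg\omega$. Choose coordinates in which $\omega$ depends only on $\xi_1,\xi_2$. Then $x$ is even in $\xi_3$, so $x=X(\xi_1,\xi_2,\rho)$ for an entire function $X$. For $0<t<1$, define the shape

$$y_t=X(t\xi_1,t\xi_2,\rho)=G(t^D\omega,\rho).$$

It is not congruent to $x$. To see this, divide a non-radial term of $x$ by the largest possible power of $\rho$. On $\mathcal C$ the quotient equals $c\,\omega^j$, with $c\neq0$ and $j\ge1$. Its maximum modulus over the Hermitian unit vectors of $\mathcal C$ is a congruence invariant. Passing to $y_t$ multiplies this invariant by $t^{Dj}$.

Let $m\in\{1,2\}$ be the number of distinct linear factors of $\omega$. Let $\mathcal B$ be the $GL_2(\mathbb R)$-orbit of $\omega|_H$, a manifold of dimension $m+1$. We claim that $\pi(R)=A_R\omega$ is a submersion into $\mathcal B$ at almost every $R$.

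The derivatives of $\pi$ are, up to sign and order, the entries of $\xi\times\nabla(\omega\circ R)$ on $H$. Up to a common factor, these are the entries of the field $U_0$ in (4), formed from $\omega\circ R$. That field has no projective zero on $\mathcal C$, so its entries have no common factor. It is also orthogonal to $\xi$. By (F1), for almost every $R$ its restriction to $H$ is $(\xi_2f,-\xi_1f,q)$, where $f,q$ are coprime of degrees $m-1$ and $m$. These entries span a space of dimension $m+1$, which proves the claim.

Pick such a pose $R_0$ in the support of the pose law of $x$. Choose a neighbourhood $O$ of $R_0$ on which $\pi$ is, in coordinates, the projection of a product of balls onto one factor. For $t$ close to $1$, there is a neighbourhood $O'\subset O$ of $R_0$ with $t^{-D}\pi(O')\subset\pi(O)$.

Whenever the model draws $(x,R)$ with $R\in O'$, replace the pair by $(y_t,S)$, where $S$ is uniform in the fibre of $\pi|_O$ over $t^{-D}\pi(R)$. Then $S$ has a density and $A_Sy_t=A_Rx$. The resulting model has the same view law and gives strictly less probability to $[x]$. ∎

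### A.3 Uniform poses

Fix an exceptional shape $G(\omega,\rho)$ with $D=\deg\omega$. Let $M$ be the open set of binary forms of degree $D$ that are non-constant on the unit circle. For a shape $y$ and a view $I$, define

$$\Omega(y)=\{\text{non-radial ternary forms }f\text{ of degree }D:\ y=G(f,\rho)\},$$

$$\Omega(I)=\{\tau\in M:\ I=G(\tau,\rho)\},$$

with equality understood term by term. The elements of either set are roots of a non-constant polynomial over an integral domain. So both sets have size at most the degree of $G_0$ in its first variable.

**Lemma A.5.** *For every shape $y$ and almost every $S$, the map $f\mapsto A_Sf$ is a bijection from $\Omega(y)$ to $\Omega(A_Sy)$.*

*Proof.* On almost every plane, distinct forms have distinct restrictions, and a non-radial form restricts to an element of $M$. It remains to prove surjectivity.

The map $\tau\mapsto G(\tau,\rho)$ has an injective differential on $M$, since $\partial_1G_0(\tau,\rho)$ is a nonzero polynomial. By Lemma A.2, for almost every $S_0$, each $\tau_0\in\Omega(A_{S_0}y)$ extends to an analytic family $\tau_S$ with $A_Sy=G(\tau_S,\rho)$.

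Choose $\xi_0\in H\setminus\{0\}$ at which $\partial_1G_0(\tau_0,\rho)\ne0$. Let $q$ be the term of $y$ corresponding to $G_0$. By the implicit function theorem, the equation $G_0(f,\rho)=q$ has a locally unique analytic solution $f$ near $S_0\xi_0$ with $f(S_0\xi_0)=\tau_0(\xi_0)$. Uniqueness gives

$$f(S\xi)=\tau_S(\xi)\qquad\text{for }(S,\xi)\in SO(3)\times H\text{ near }(S_0,\xi_0). \tag{5}$$

Hence the directional derivative $\partial_v^{D+1}f(\eta)$ vanishes whenever $\eta=S\xi$ and $v\in SH$. These pairs $(\eta,v)$ cover an open subset of $\mathbb R^6$. So all derivatives of $f$ of order $D+1$ vanish, and $f$ is a polynomial.

Identity (5) now extends to all $\xi\in H$. The planes $SH$ cover an open cone, so $f$ is a form of degree $D$ and $y=G(f,\rho)$. Since $A_{S_0}f=\tau_0\in M$, the form $f$ is not radial. ∎

**Proof of Theorem 4.3.** Suppose $\sum_jc_j\nu_{x_j}=0$ with every $c_j\neq0$. If $x_1$ is not exceptional, the separated set from the proof of Theorem 4.1 shows that $\nu_{x_1}$ is singular to all the other $\nu_{x_j}$. This is impossible, so $x_1=G(\omega,\rho)$ is exceptional.

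For each Borel set $E\subset M$, integrate the bounded function $I\mapsto\#(\Omega(I)\cap E)$ against the relation. This function is measurable because $\tau\mapsto G(\tau,\rho)$ is locally an embedding. Lemma A.5 gives

$$\sum_jc_j\sum_{f\in\Omega(x_j)}\nu_f=0.$$

Forms from different sets $\Omega(x_j)$ are not congruent, and $\omega\in\Omega(x_1)$. Grouping congruent forms therefore gives

$$\sum_id_i\,\nu_{\omega_i}=0, \tag{6}$$

where the $\omega_i$ are pairwise non-congruent forms of degree $D$, every $d_i\ne0$, and $\omega_1=\omega$.

*Case $D\le2$.* If $D=1$, square the forms and their views, which preserves non-congruence. We may thus assume $\omega_i=\xi^\top\Sigma_i\xi$, where the symmetric matrices $\Sigma_i$ have distinct characteristic polynomials $P_i$.

Evaluate a random view at $(1,0,0)$ and multiply by an independent $\chi^2_3$ variable. The result has the law of $g^\top\Sigma_ig$, with $g$ standard Gaussian. For large $\lambda$,

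$$\mathbb E\exp\big(g^\top\Sigma_ig/(2\lambda)\big)=\lambda^{3/2}P_i(\lambda)^{-1/2}.$$

So (6) yields $\sum_id_iP_i^{-1/2}=0$.

Write $P_i=f_i^2h_i$, with both factors monic and $h_i$ squarefree. Square roots of distinct monic squarefree polynomials are linearly independent over $\mathbb C(\lambda)$. Hence, for each $h$ that occurs,

$$\sum_{i:\,h_i=h}d_i/f_i=0.$$

If $\deg h=3$, this sum has a single term. If $\deg h=1$, its terms have distinct simple poles. Either way we reach a contradiction.

*Case $D\ge3$.* Here $\omega=\ell_1^a\ell_2^b$ with $a\neq b$. Restrict (6) to the set $\mathcal B$ of binary monomials with these exponents.

By (F1), a complex irreducible factor of $\omega_i$ with degree $d$ and multiplicity $j$ contributes $d$ roots of multiplicity $j$ to almost every view. So $\nu_{\omega_i}(\mathcal B)=0$ unless $\omega_i$ is a product of two distinct complex linear forms with multiplicities $a$ and $b$. In that case both forms can be taken real, because conjugation cannot exchange them and one exponent is odd. Then $\nu_{\omega_i}(\mathcal B)=1$. We may therefore assume that every $\omega_i$ in (6) is a monomial with exponents $a,b$.

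For such a monomial, in two or three variables, the number

$$\kappa(\ell_1^a\ell_2^b)=\|\nabla\ell_1\|^a\,\|\nabla\ell_2\|^b$$

is well defined. We have $\kappa(A_R\omega_i)\le\kappa(\omega_i)$, with equality exactly when $RH$ is spanned by the two gradients. In that case $\omega_i\circ R$ does not depend on $\xi_3$, so the view determines $[\omega_i]$.

Choose $i$ maximizing $\kappa(\omega_i)$, and a view $\tau$ of $\omega_i$ attaining equality. If $\tau$ is also a view of $\omega_j$, then it attains equality for $\omega_j$ as well, which forces $j=i$. Thus $\tau$ lies in the support of $\nu_{\omega_i}$ and outside the compact supports of the other measures. Evaluating (6) on a small neighbourhood of $\tau$ gives $d_i=0$, a contradiction. ∎

### A.4 Applications of the rank test

**Proof of Corollary 5.2.** Take $z$ as in condition 2. Take a pose at which the points have distinct projections and distinct depths, and work in camera coordinates.

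A tangent vector to $Z\times SO(3)$ gives velocities $\dot v_j$. It is determined by them, by condition 2 and because the points are not collinear. The vector $L_i$ gives velocities $-L_iv_j$. The derivative of the view is

$$\mathrm i\,e^{-\rho}\sum_jw_j(\dot v_j\cdot\xi)\,e^{\mathrm i v_j\cdot\xi}.$$

Exponentials with distinct frequencies are independent over the polynomials. So a relation among the $\xi_1u_i,\xi_2u_i$ is a pair of velocity fields satisfying $\xi_2(\dot v_j\cdot\xi)=\xi_1(\dot v_j'\cdot\xi)$ on $H$ for all $j$. This forces

$$\dot v_j=(c_j,0,*),\qquad\dot v_j'=(0,c_j,*).$$

Let $e$ be an edge vector of one of the triangles. Both motions preserve its length and $e_3\neq0$, so $\dot e=-\lambda_eL_1e$ and $\dot e'=-\lambda_eL_2e$ with a common scalar $\lambda_e$. Summing around a triangle gives

$$\sum_e\lambda_ee\in\ker L_1\cap\ker L_2=\{0\}.$$

The triangle is non-degenerate, so its three scalars are equal. By connectivity, all the scalars equal one number $\lambda$. Centring excludes translations, so $\dot v_j=-\lambda L_1v_j$ and $\dot v_j'=-\lambda L_2v_j$. The relation is therefore a multiple of (2), and Theorem 5.1 applies. ∎

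**Proof of Theorem 5.3.** (a) By Theorem 5.1, we may assume that no pair is regular. The set of planes is compact, so the condition in A2 holds on an interval of values of $z$. Fix one of them, and let a dot denote differentiation in $z$.

As in the derivation of (3), each plane carries a linear form $\alpha$ and a quadratic field $V$, not both zero, with

$$V\cdot\xi=0,\qquad V\cdot\nabla p=\alpha\,\dot p\quad\text{for every term }p.$$

Choose terms $p_1,p_2$ with $\det(\xi,\nabla p_1,\nabla p_2)\not\equiv0$. Let $W$ be the rational field, homogeneous of degree one, that solves $W\cdot\xi=0$ and $W\cdot\nabla p_i=\dot p_i$ for $i=1,2$. On almost every plane $V=\alpha W$, and hence $\alpha\ne0$. It follows that $W\cdot\nabla p=\dot p$ for every term $p$.

Write $W=W_1/f$ in lowest terms. On almost every plane $\alpha W_1=fV$, so by (F1), $f$ divides $\alpha$ there. Thus $\deg f\le1$.

By Cramer's rule, $\det(\xi,\nabla p,\nabla q)\,W$ is a polynomial field for all terms $p,q$. So $f$ divides all these determinants, and A2 excludes $\deg f=1$. Therefore $W$ is linear. Since $W\cdot\xi=0$, it is an infinitesimal rotation.

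Every $O(3)$-invariant polynomial in the Taylor coefficients of $\phi(z)$ is consequently constant on an interval, and hence on $Z$. Invariant polynomials separate the orbits of a compact group, so any two shapes $\phi(z),\phi(z')$ are congruent up to each finite order. By compactness of $O(3)$, they are congruent.

After absorbing the congruence into the pose, and multiplying by $J$ if necessary, the model has a single component. The determinants in A2 vanish identically for exceptional shapes, so this component is not exceptional. Theorem 4.1 applies.

(b) The view depends on $z$ only through the orthogonal projection of $\delta z$ onto $RH$. Let $z'$ be the unit vector on the same side of $RH$ as $z$ whose projection is half that of $z$. Then the shape $x+2\delta e^{-\rho}(z'\cdot\xi)\mathbf e$ has the same view at $R$.

For each $R$, the map $z\mapsto z'$ is a local diffeomorphism off the plane $RH$. So $(z',R)$ has a density and defines a model. By rotational symmetry, $z'$ is uniform.

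The squared Frobenius norm of the Jacobian at the origin is a congruence invariant. Its mean is $\|\nabla x(0)\|_F^2+\delta^2$ in the first model and $\|\nabla x(0)\|_F^2+4\delta^2$ in the second. The two laws of the congruence class therefore differ. ∎
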